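# On the Classes of 0–1 Matrices That Arise From Abstract Dual Linear Programs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Hoffman [9] formulated dual linear programs over an ordered semiring $S$. His Problem B asks, for given $S$, which matrices satisfy max = min for all data. When $S$ is the integers, these are the totally unimodular matrices [10].

This note turns the problem around. A matrix of zeros and ones can be read in any $S$ with a zero and a unit, so each such $S$ singles out a class of 0–1 matrices. *Which classes occur?* One might hope that the balanced matrices, or the network matrices, belong to some other arithmetic as the totally unimodular matrices belong to the integers.

We give the complete list when $S$ is commutative, inequalities have slacks, and the Riesz decomposition property holds. For totally ordered $S$ with slacks, commutativity is not needed. Apart from two trivial classes, each class is described by a set of primes and one further parameter $k$. The balanced and the network matrices are not on the list.

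The parameter $k$ comes from a sharp quantitative form of the Hoffman–Kruskal theorem, proved in Section 3. *If integer packing and covering programs with a 0–1 matrix have a duality gap, and the packing optimum is $\nu$, then the matrix has a submatrix with at most $4\nu+2$ ones which is not totally unimodular.* For each 0–1 matrix that is not totally unimodular, the bound is attained by suitable data.

The closest earlier results are those of Truemper and Chandrasekaran [12] and of Conforti, Cornuéjols and Truemper [6], which extend the theory of balanced matrices [2], [7]. They bound the row sums of such a submatrix by twice the right-hand side, but do not bound its size by the optimum. Programs over ordered algebraic structures are treated in [14], and over totally ordered rings in [5]. The link between prime divisors of minors and denominators of solutions is familiar; see [1]. I have not found the question above in the literature.

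## 2. Formulation of the Question

Let $S$ be a commutative monoid under addition, with zero $0$, and a monoid under multiplication, with unit $1\ne0$. Both distributive laws hold, and $0a=a0=0$. We write $a\le b$ if $b=a+d$ for some $d$, and call $S$ a *system* if

(2.1) $\quad\le$ is a partial order;

(2.2) $\quad d\le a+b$ implies $d=a'+b'$ with $a'\le a$, $b'\le b$.

Hoffman's postulates then hold with $P=S$. His Example 1 is a system. His Examples 2 and 3 become systems when the order is reversed and a zero is adjoined. For 0–1 matrices, his integer example reduces to the system $\mathbb N$ of nonnegative integers.

A totally ordered system is a *chain*. For a total order, (2.2) is automatic: if $d=a+e$, then either $e\le b$ or $d=a+b$.

A positive integer, read in $S$, is a sum of ones. We say that $a$ *absorbs* $e$ if $a+e=a$. The elements absorbed by $a$ are closed under sums and under passing to smaller elements, and every element above $a$ absorbs them too.

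Let $A$ be an $m\times n$ 0–1 matrix, $b\in S^m$, $c\in S^n$.

**Problem 1:** Choose $x\in S^n$ with $Ax\le b$ to maximize $cx$.

**Problem 2:** Choose $y\in S^m$ with $yA\ge c$ to minimize $yb$.

Problem 1 is always feasible. Problem 2 is feasible exactly when $c_j=0$ for each zero column $j$, which we always assume. Feasible vectors satisfy $cx\le yAx\le yb$. Let $D(S)$ be the class of 0–1 matrices such that, for all $b$ and $c$, some feasible $x,y$ have $cx=yb$. To Hoffman's Problems A and B we add:

**C.** Find all classes of the form $D(S)$.

For a set $\pi$ of primes, let $U_\pi$ consist of the 0–1 matrices whose nonzero minors have all their prime factors in $\pi$. Let $w(A)$ be the least number of ones in a submatrix of $A$ which is not totally unimodular, or $\infty$ if there is none. Put
$$V_k=\{A: w(A)>4k\}\qquad(k=1,2,\dots),$$
and let $V_\infty$ be the class of totally unimodular 0–1 matrices.

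**Theorem 2.1:** *The classes $D(S)$, for commutative systems $S$, are exactly the following:*

(a) *the matrices with at most one 1 in each row and each column;*

(b) *the matrices with at most one 1 in each column;*

(c) *the classes $U_\pi\cap V_k$, where $\pi$ is any set of primes and $1\le k\le\infty$.*

Different pairs $(\pi,k)$ may give the same class. The theorem is proved in Sections 3–6. We first draw a consequence. An *odd cycle* is the incidence matrix of a cycle of odd length.

**Corollary 2.2:** *Let $S$ be a commutative system. If $D(S)$ contains the column $\binom11$, it contains every totally unimodular 0–1 matrix. If it contains one matrix that is not totally unimodular, it contains all sufficiently long odd cycles.*

Proof: In both cases $D(S)$ has the form (c). In the second case $k<\infty$. Also $2\in\pi$, because a 0–1 matrix that is not totally unimodular has a minor $\pm2$ [11, Theorem 19.3]. An odd cycle of order $n$ has minors in $\{0,\pm1,\pm2\}$, and $w=2n$. ∎

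The first statement excludes the network matrices and the interval matrices from the list. The second excludes the balanced and the totally balanced matrices.

**Lemma 2.3:** *For any system $S$, the class $D(S)$ is closed under direct sums and under taking submatrices.*

Proof: Direct sums are clear, and zero rows and columns play no part. To delete column $j$, put $c_j=0$.

To delete row $r$, first discard the columns whose only 1 is in that row. Row $r$ is now at most the sum of the other rows. Put $b_r=\sum_{i\ne r}b_i$ and take feasible $x,y$ with $cx=yb$. The elements $y_i+y_r$ $(i\ne r)$ form a feasible vector for the smaller matrix, with the same cost. ∎

## 3. The Smallest Duality Gap Over the Integers

Here $b$ and $c$ are nonnegative integer vectors. Let $\nu$ and $\tau$ be the optima of Problems 1 and 2 in integers, and let $f$ be their common optimum in real numbers, so that $\nu\le f\le\tau$. We write $e_i$ for a unit vector and $\mathbf 1$ for a vector of ones.

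**Theorem 3.1:** *Let $A$ be a 0–1 matrix. If $\nu<\tau$, then $A$ has a submatrix which is not totally unimodular, has at most $4\nu+2$ ones, and has at most $2b_i$ ones in row $i$ for each $i$. Conversely, if $A$ is not totally unimodular, there are $b,c$ with $\nu<\tau$ and $w(A)=4\nu+2$.*

For $b=\mathbf 1$ the submatrix has at most two ones per row, so it contains an odd cycle of order at most $2\nu+1$. This adds a sharp length bound to the theorem of Berge and Las Vergnas [2].

The first lemma is essentially in [12] and [6].

**Lemma 3.2:** *Let $B$ be a 0–1 matrix and $b$ an integer vector. If $\{x:Bx=b,\ 0\le x\le\mathbf 1\}$ has a non-integer vertex, then $B$ has a submatrix which is not totally unimodular and has at most $2b_i$ ones in row $i$.*

Proof: Take a smallest submatrix $B'$ which has a non-integer vertex $x$ for some integer vector $b'$ with $b'_i\le b_i$. Then $0<x_j<1$ for every $j$, since otherwise we could delete column $j$ and subtract $x_j$ times it from $b'$. So the columns of $B'$ are independent, and by minimality so are its rows. Thus $B'$ is square and nonsingular. It is not totally unimodular, so its order is at least 2.

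Delete one row. The polytope becomes a segment through $x$, and by minimality its ends $x',x''$ are 0–1 vectors. Since all $x_j$ are fractional, $x'+x''=\mathbf 1$. Hence every remaining row has sum $2b'_i$. The deleted row was arbitrary. ∎

Say that $(A,b)$ has *property $H_k$* if every submatrix with at most $4k-2$ ones, and at most $2b_i$ ones in row $i$, is totally unimodular. This survives deleting rows and decreasing $b$.

**Lemma 3.3:** *If $(A,b)$ has property $H_k$ and the program*

(3.1) $\quad\min\{yb:\ yA\ge c,\ 0\le y\le\mathbf 1\}$

*has an optimum $\mu<k$, then $\mu$ is attained at a 0–1 vector.*

Proof: Take a counterexample with the fewest rows, and then with $\sum b_i+\sum c_j$ least. Let $t>\mu$ be the least cost of a feasible 0–1 vector. We claim:

(3.2) $\quad$ every feasible $z$ with $zb<\min(t,k)$ has $0<z_i<1$ for all $i$.

Suppose $z_i$ is 0 or 1. Delete row $i$, and replace each $c_j$ by $\max(c_j-z_ia_{ij},0)$. By minimality, the other coordinates of $z$ can be replaced by zeros and ones without raising the cost. This contradicts $zb<t$.

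Let $y^*$ be optimal. By (3.2), all $y_i^*$ lie strictly between 0 and 1. Also $b_i\ge1$, since otherwise $y_i^*$ could be raised to 1. The bounds on $y$ are inactive, so real duality gives $x\ge0$ with
$$Ax=b,\qquad cx=\mu,\qquad (y^*A)_j=c_j\ \text{ whenever } x_j>0 .$$
We may take the columns with $x_j>0$ to be independent.

Replacing $b$ by $b-e_1$ lowers the optimum strictly, because $y_1^*>0$. By minimality there is a feasible 0–1 vector $y$ with $yb-y_1<\mu$. Thus $\mu<t\le yb<\mu+1$. It follows that $yb=t$, that $\mu$ is not an integer, and that $t\le k$.

Now $(yA-c)x=t-\mu>0$, so some $j$ has $x_j>0$ and $(yA)_j\ge c_j+1$. This column is not zero, so $c_j=(y^*A)_j>0$. Minimality, applied to $c-e_j$, gives a 0–1 vector $y'$ with $y'A\ge c-e_j$ and $y'b\le\mu$. Hence $y'b\le t-1$.

The vector $z=\frac12(y+y')$ is feasible for (3.1) and costs at most $t-\frac12$. By (3.2), $z=\frac12\mathbf 1$. Therefore

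(3.3) $\quad\sum_i b_i\le 2t-1\le 2k-1.$

Finally, $x$ is not an integer vector, since $cx=\mu$. Apply Lemma 3.2 to the columns with $x_j>0$ and the right-hand side $b-A\lfloor x\rfloor$. The polytope is the single point $x-\lfloor x\rfloor$. We obtain a submatrix that is not totally unimodular, with at most $2b_i$ ones in row $i$. By (3.3) it has at most $4k-2$ ones, contrary to $H_k$. ∎

Proof of Theorem 3.1: It suffices for the first part to show that $H_k$ and $\nu<k$ imply $\nu=\tau$, and then take $k=\nu+1$. Under $H_k$,

(3.4) $\quad f<k$ implies $\tau=f$.

Indeed, let $y^*$ be a real optimum. Lemma 3.3, applied to the positive part of $c-\lfloor y^*\rfloor A$, replaces $y^*-\lfloor y^*\rfloor$ by a 0–1 vector of no greater cost.

We now show that $\nu<k$ implies $\nu=f$, by induction on $\sum b_i+\sum c_j$. The case $c=0$ is trivial. Otherwise let $x^*$ be a real optimum and choose $j$ with $c_j>0$.

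If $x_j^*\ge1$, put $b'=b-Ae_j$. Then
$$f-c_j\le f(b',c)=\nu(b',c)\le\nu-c_j .$$
If $x_j^*<1$, then
$$f-x_j^*\le f(b,c-e_j)=\nu(b,c-e_j)\le\nu .$$
In this case $f<\nu+1\le k$, so $f$ is an integer by (3.4). In both cases $f=\nu$, and (3.4) gives $\tau=\nu$.

For the converse we use Camion's theorem [4]: a 0–1 matrix is totally unimodular if and only if, in every square submatrix with even row and column sums, the number of ones is divisible by 4. It follows that $A$ has a submatrix $B$ with even row and column sums and exactly $w=w(A)$ ones, and that $w\equiv2\pmod4$.

On the rows and columns of $B$, let $b$ and $c$ be half the row and column sums of $B$. Elsewhere put $b_i=n$ and $c_j=0$. The vectors equal to $\frac12$ on $B$ and 0 elsewhere are feasible, and both have value $w/4$. So $\nu\le(w-2)/4<\tau$, and the first part forces $w=4\nu+2$. ∎

## 4. Sets $S$ Which Are Totally Ordered

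In this section multiplication need not be commutative.

**Theorem 4.1:** *Let $S$ be a chain. If $k=k+1$ in $S$ for some positive integer $k$, then $D(S)=V_k$ for the least such $k$. Otherwise $D(S)=U_\pi$, where $\pi$ is the set of primes invertible in $S$.*

Proof: We prove four inclusions. In (i) and (ii), $k$ is least with $k=k+1$, so $ka$ absorbs $a$ for every $a$. In (iii) and (iv) there is no such $k$.

**(i) $D(S)\subseteq V_k$.** Every 0–1 matrix has $w\ge6$, so assume $k\ge2$. We first show that $r<1$ implies $kr<1$.

Suppose that $r<1\le kr$, and write $1=r+d$. If $kd\le1$, then 1 absorbs $d$. So $r$ absorbs $rd$, and hence absorbs $krd\ge d$. This gives $r=1$, which is false. Thus the smaller of $r$ and $d$, say $s$, has $2s\le1\le ks$. Since $2^k=2k^k$ in $S$,
$$1\ge(2s)^k=2(ks)^k\ge2,$$
contrary to $k\ge2$.

Consequently the elements below 1 are closed under addition and absorbed by 1. Every other element is one of $1,\dots,k-1$, or is at least $k$. Let $[a]$ be $0$, $a$ or $k$ in these three cases. This map preserves order, and $[a+a']=\min([a]+[a'],k)$.

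Suppose $A\in D(S)$ has $w(A)=4q+2$ with $q<k$. Take $B$ as at the end of Section 3, with its half row sums $b$ and half column sums $c$. No row or column of $B$ contains more than half of its ones, so $b_i,c_j\le q<k$.

By Lemma 2.3 there are feasible $x,y$ for $B$ over $S$ with $cx=yb$. Then $[x]$ and $[y]$ are feasible over $\mathbb N$, and $\min(c[x],k)=\min([y]b,k)$. But the real optimum is $q+\frac12$, so $c[x]\le q<[y]b$. This is a contradiction.

**(ii) $V_k\subseteq D(S)$.** We claim that finitely many nonzero elements can be written as positive integer multiples of elements $t_1,t_2,\dots$, each of which absorbs its predecessors.

Express the given elements as combinations of as few generators as possible, with coefficients in $\{0,\dots,k\}$. Subject to this, make the sum of all coefficients as large as possible. Let $t\le t'$ be two of the generators, and suppose $t'<kt$. Writing $t'=t+t''$, we have
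$$\beta t+\beta't'=\min(\beta+\beta',k)\,t+\beta't''.$$
By maximality, $\beta=k$ wherever $\beta'>0$. Since $kt$ absorbs $t'$, the generator $t'$ could be dropped. So in fact $t'\ge kt$, and $t'$ absorbs $t$. Each given element is then a multiple of the largest generator occurring in it, which proves the claim.

Now let $A\in V_k$. If $b_i=0$, put $y_i=\sum c_j$, put $x_j=0$ on the columns meeting row $i$, and delete that row and those columns. If $c_j=0$, put $x_j=0$ and delete column $j$. We may therefore write
$$b_i=\beta_it_{l(i)},\qquad c_j=\gamma_js_{h(j)},$$
where $\beta_i,\gamma_j$ are positive integers and the $t$'s and $s$'s are as in the claim. Let $\lambda(j)$ be the least $l(i)$ over the rows meeting column $j$. Call $(h(j),\lambda(j))$ the *type* of the column, and order types coordinatewise. Distinct maximal types have distinct second coordinates.

For a maximal type $(h,l)$, consider the integer programs with the columns of that type, the rows with $l(i)=l$, and the data $\beta,\gamma$. Let $x^{hl},y^{hl}$ be optimal, with values $\nu_{hl}\ge1$ and $\tau_{hl}$. By Theorem 3.1 these values are equal or both at least $k$. Hence they are equal in $S$.

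Extend these vectors by zeros, and put $x=\sum x^{hl}t_l$. In row $i$, the columns with $\lambda(j)=l(i)$ contribute at most $b_i$. The other columns contribute multiples of earlier $t$'s, which $b_i$ absorbs. So $x$ is feasible, and $cx=\sum\nu_{hl}s_ht_l$.

To form $y$, start from $\sum s_hy^{hl}$. For each column $j$ of non-maximal type, add $c_j$ to one coordinate $i$ with $a_{ij}=1$ and $l(i)=\lambda(j)$. Then $y$ is feasible. Its cost is $\sum\tau_{hl}s_ht_l$ plus multiples of products $s_{h'}t_{l'}$ of non-maximal type. Each such product is absorbed by $s_ht_l$ for a maximal type above it. Hence $yb=cx$.

**(iii) $D(S)\subseteq U_\pi$.** Let $B$ be a nonsingular submatrix of a member of $D(S)$, and let the prime $p$ divide $\Delta=|\det B|$. Some entry $(B^{-1})_{ji}$ has denominator divisible by $p$. For a large integer $N$, put
$$b=NB\mathbf 1+e_i,\qquad c=N\mathbf 1B+e_j .$$
Then $x^0=B^{-1}b$ and $y^0=cB^{-1}$ are nonnegative. The number $f=cB^{-1}b$ differs from $(B^{-1})_{ji}$ by an integer, so its denominator is divisible by $p$.

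Take feasible $x,y$ over $S$ with common value $v$. Since $\Delta x^0$ and $\Delta y^0$ are integer vectors,
$$\Delta v=(\Delta y^0)Bx\le\Delta f\le yB(\Delta x^0)=\Delta v .$$
So $\Delta v$ is the integer $\Delta f$.

Consider the elements of $S$ that are bounded by an integer, and identify $a$ with $a'$ when $a+K=a'+K$ for some integer $K$. The quotient has cancellative addition. It is the nonnegative part of a totally ordered ring $R$, and $1>0$ in $R$ because $K\ne K+1$.

Write $f=u/d$ in lowest terms. As $R$ has no additive torsion, $dv=u$ in $R$. Since $u$ and $d$ are coprime, $d$ is invertible in $R$, and so is $p$. Thus $pr+K=1+K$ in $S$, for some $r\in S$ and integer $K$.

One of $pr$ and $1$ equals the other plus some $e$, and $K+1$ absorbs $e$. For large $M$, the strict inequalities
$$(K+1)r^M<r<1<(p^M+1)r^M$$
hold in $R$, and hence in the chain $S$. So $r$ absorbs $er^M$, and therefore absorbs $(p^M+1)er^M\ge e$. Both $pr$ and $1$ are at least $r$, so $pr=1$. That is, $p\in\pi$.

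**(iv) $U_\pi\subseteq D(S)$.** Let $\mathbb Q_\pi$ be the semiring of nonnegative rationals whose denominators have all their prime factors in $\pi$. It maps homomorphically into the center of $S$.

We use Perron's subtractive algorithm, in the manner of Zariski [13]. *Given $b\in S^m$ and finitely many integer linear forms, we can write $b=\sum_l\beta^lt_l$, with $\beta^l\in\mathbb N^m$ and $t_l\in S$, so that no form takes both a positive and a negative value on the $\beta^l$.*

Start with the unit vectors. If $t_1=t_2+t'$, then
$$\beta^1t_1+\beta^2t_2=\beta^1t'+(\beta^1+\beta^2)t_2 .$$
So for any two of the vectors, one or the other can be replaced by their sum. This does not spoil a form already dealt with. If a form takes both signs, apply the step to vectors where it is largest and smallest. Either the difference between its extreme values falls, or the number of vectors attaining them falls. Hence the process ends.

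Let $A\in U_\pi$ have no zero column. For each basis of $[A\ I]$, the basic solution is linear in the right-hand side, and the reduced costs are linear in the objective. Clear denominators, and apply the statement above to all these forms. We obtain $b=\sum\beta^lt_l$ and $c=\sum s_h\gamma^h$.

Choose a basis that is primal and dual feasible for the real data $\sum\beta^l$, $\sum\gamma^h$. A form that is nonnegative on a sum, and does not take both signs on the summands, is nonnegative on each summand. So this one basis is optimal for every pair $(\beta^l,\gamma^h)$. It gives vectors $x^l,y^h$ over $\mathbb Q_\pi$, with slacks in $\mathbb Q_\pi$, such that
$$Ax^l\le\beta^l,\qquad y^hA\ge\gamma^h,\qquad\gamma^hx^l=y^h\beta^l .$$
Then $x=\sum x^lt_l$ and $y=\sum s_hy^h$ are feasible over $S$, and $cx=yb$. ∎

## 5. Sets $S$ Which Are Partially Ordered

Let $S$ be a commutative system. We show that $D(S)$ is on the list in Theorem 2.1.

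Suppose first that $\binom11\notin D(S)$. By Lemma 2.3, every member of $D(S)$ has at most one 1 in each column. The matrix $(1)$ belongs to $D(S)$, with $x=b$ and $y=c$. So if $(1\ 1)\notin D(S)$, we have class (a).

If $(1\ 1)\in D(S)$, take right-hand side 1. For any $c_1,c_2$ we get $p_1+p_2\le1$ with $c_1p_1+c_2p_2\ge c_1,c_2$. By induction, for any $c_1,\dots,c_n$ there are $p_j$ with $\sum p_j\le1$ such that $y=\sum c_jp_j$ is at least every $c_j$. With $x_j=p_jb$, this proves duality for every row of ones. We have class (b).

From now on, assume $\binom11\in D(S)$. A *convex combination* is one whose coefficients have sum 1.

**Lemma 5.1:** *Any $u,v\in S$ have a greatest lower bound $u\wedge v$ and a least upper bound $u\vee v$, both convex combinations of $u$ and $v$. Addition and multiplication distribute over $\vee$. Moreover there are $g,g'$ with*

(5.1) $\quad g\vee g'=1,\qquad gu\le v,\qquad g'v\le u.$

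Proof: Duality for $b=(u,v)$, $c=1$ gives $x\le u,v$ and $p+q\ge1$ with $x=pu+qv$. By (2.2) we can decrease $p$ and $q$ so that $p+q=1$. The equation persists, since still $x=(p+q)x\le pu+qv$.

A lower bound that is a convex combination is the greatest lower bound, and likewise for upper bounds. So $x=u\wedge v$. Write $u=x+u'$ and $v=x+v'$. Then $x=x+pu'+qv'$, so $x$ absorbs $pu'$ and $qv'$. It follows that
$$qu+pv=x+qu'+pv'=x+u'+v'$$
is an upper bound of $u$ and $v$. Hence it is $u\vee v$.

Similarly $z+(u\vee v)=q(z+u)+p(z+v)$ and $z(u\vee v)=q(zu)+p(zv)$ are upper bounds and convex combinations. This gives the distributive laws. Note also that $(u\wedge v)+(u\vee v)=u+v$.

Put $g=p+(p\wedge q)$ and $g'=q+(p\wedge q)$. Then $g\vee g'=(p\vee q)+(p\wedge q)=1$. Since $g\le1$ and $g\le2p$, we have $gu\le x+2pu'=x\le v$. In the same way $g'v\le u$. ∎

The next proof adapts the prime filter argument used to represent residuated lattices by chains; compare [8] and [3].

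**Lemma 5.2:** *$D(S)$ is the intersection of the classes $D(T)$, over all chains $T$ that are homomorphic images of $S$.*

Proof: Homomorphisms preserve order. Data in $T$ can be lifted to $S$, with $c_j=0$ on zero columns, and solutions mapped back. Thus $D(S)\subseteq D(T)$.

Conversely, suppose duality fails over $S$ for $A,b,c$. Let $X$ and $Y$ be the sets of feasible values of Problems 1 and 2. No $\eta\in Y$ and $\xi\in X$ have $\eta\le\xi$. Convex combinations of feasible vectors are feasible, so $X$ is closed under $\vee$ and $Y$ under $\wedge$.

By Zorn's lemma there is a maximal set $F$ of elements $\le1$, containing 1 and closed under products, such that

(5.2) $\quad\varphi\eta\not\le\xi\quad$ for all $\varphi\in F$, $\eta\in Y$, $\xi\in X$.

If $g\vee g'=1$, then $g$ or $g'$ lies in $F$. Otherwise maximality and the closure properties give common $\varphi,N,\eta,\xi$ with $\varphi g^N\eta\le\xi$ and $\varphi g'^N\eta\le\xi$. But $g^N\vee g'^N\ge(g\vee g')^{2N}=1$, so $\varphi\eta\le\xi$, contrary to (5.2).

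Write $u\preceq v$ if $\varphi u\le v$ for some $\varphi\in F$. This is a preorder extending $\le$, compatible with addition and multiplication. It is total by (5.1). Let $T$ be the quotient by the associated equivalence.

Every element of $F$ becomes 1 in $T$, and $1\ne0$ in $T$ by (5.2). If $u\preceq v$, then $v$ is equivalent to $u\vee v$, which has the form $u+d$. So $T$ is a chain.

Suppose $A\in D(T)$. Lift a pair of feasible vectors with equal values to vectors $x,y$ over $S$. Multiplying $x$ by a suitable element of $F$ makes it feasible over $S$, without changing its image.

To repair $y$, write $c_j\vee(yA)_j=(yA)_j+d_j$ for each nonzero column $j$. In $T$, the element $(yA)_j$ absorbs $d_j$. Choose a row $i$ meeting column $j$ for which the image of $b_i$ is least. Then $(yA)_jb_i\preceq yb$, so in $T$ the cost $yb$ absorbs $d_jb_i$. Adding $d_j$ to $y_i$, for each $j$, makes $y$ feasible over $S$ without changing the image of its cost.

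Now $yb\in Y$, $cx\in X$ and $yb\preceq cx$. This contradicts (5.2), so $A\notin D(T)$. ∎

By Theorem 4.1, each $D(T)$ is some $U_\pi$ or some $V_k$. Intersect the sets $\pi$ that occur and take the supremum of the $k$ that occur. (If none occur, use all primes, or $k=1$.) We conclude that $D(S)$ has the form (c).

## 6. Examples of Sets $S$ For Each Class

The first three examples complete the proof of Theorem 2.1.

**Example 1:** Let $S=\mathbb N[t]$, ordered coefficientwise. For $A=(1\ 1)$, $b=1$, $c=(1,t)$, the values of Problem 1 are $0$, $1$ and $t$, and there is no maximum. By Section 5, $D(S)$ is class (a).

**Example 2:** Let $S$ consist of the sets $\emptyset,\{1\},\{2\},\{1,2\},\{1,2,3\}$, with union as addition and intersection as multiplication. For $(1\ 1)$, take $x_1=x_2=b$ and $y=c_1+c_2$. For $\binom11$, take $b=(\{1\},\{2\})$ and $c=\{1,2,3\}$. Then $x=\emptyset$, while every feasible $y$ has a coordinate $\{1,2,3\}$ and so has nonempty cost. Thus $D(S)$ is class (b).

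**Example 3:** Let $\mathbb N_k=\{0,1,\dots,k\}$, with sums and products cut off at $k$, and let $\mathbb N_\infty=\mathbb N$. By Theorem 4.1, $D(\mathbb N_k)=V_k$ and $D(\mathbb Q_\pi)=U_\pi$. Programs over a direct product are solved coordinatewise, so
$$D(\mathbb Q_\pi\times\mathbb N_k)=U_\pi\cap V_k .$$

The last example shows that the existence of slacks cannot be dropped.

**Example 4:** Order $\mathbb N[t]$ totally, comparing polynomials by their values at large $t$. Hoffman's postulates hold with $P=S$, and duality holds for $\binom11$. Maximize $2x_1+x_2$ subject to $x_1+x_2\le t$ and $x_1\le1$. Every dual value is at least $t+1$. A primal value of $t+1$ would require $x_2=t-1$, which is not in $\mathbb N[t]$. The matrix is totally unimodular, so the resulting class is not on our list.

We have not determined the classes that occur without slacks or without (2.2), nor those for noncommutative systems that are not chains.
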